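\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\cl}{\operatorname{cl}}
\newcommand{\jd}{\mathbin{\bowtie}}

\title{Consistent Answers to Ground Queries under Acyclic Full TGDs
and One Join Dependency per Relation:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A query is {\em consistently true} in a database if it holds in all {\em repairs}, the consistent instances that differ minimally from the database. We give a short, self-contained proof of the theorem of Staworko and Chomicki that this can be decided in polynomial time for a fixed ground query and a fixed set of denial constraints, acyclic full tuple-generating dependencies, and at most one join dependency per relation. The proof takes two short lemmas about a closure operator. It also yields a first-order rewriting.

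The original statement allows any number of join dependencies per relation, on the grounds that several can always be replaced by one. We show that they cannot, and that the unrestricted statement is false unless $\mathrm{P}=\mathrm{NP}$: with two join dependencies and one functional dependency, the problem is coNP-complete for an atomic query.
\end{abstract}

\section{Introduction}

A database may violate its integrity constraints and still hold much reliable information. Arenas, Bertossi, and Chomicki~\cite{ABC99} proposed to identify this information by considering all {\em repairs}, the consistent instances reachable by a minimal set of insertions and deletions. A query has the {\em consistent answer} {\bf true} when no repair falsifies it.

\begin{example}\label{ex:class}
In the relation $\mathit{Class}(\mathit{Course},\mathit{Teacher},\mathit{Book})$, a join dependency requires all teachers of a course to use the same books. Let the database consist of
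\[
p=\mathit{Class}(\mathit{Logic},\mathit{Ann},\mathit{Red}),\qquad
q=\mathit{Class}(\mathit{Logic},\mathit{Bob},\mathit{Blue}).
\]
There are three repairs. We can delete $p$, delete $q$, or keep both and insert the two facts that give each teacher the other book. Thus $p\lor q$ holds in all repairs, while $p$ does not.
\end{example}

There can be exponentially many repairs, so an efficient algorithm cannot inspect them all. For {\em ground}, i.e.\ closed quantifier-free, queries, polynomial algorithms have been given:
\begin{itemize}
\item for denial constraints, by Chomicki and Marcinkowski~\cite{CM05};
\item for denial constraints together with acyclic full tuple-generating dependencies (TGDs) and join dependencies (JDs), by Staworko and Chomicki~\cite[Theorem~3 and Corollary~1]{SC10}.
\end{itemize}
Our subject is the second result, the main theorem of~\cite{SC10}. Its proof uses two inference systems: {\em supports} explain why a fact is in a repair, and {\em blocks} explain why it is not. Both are extended to JDs, and each is then proved sound, complete, and polynomially bounded.

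We replace both systems by one test. A fact is missing from a repair only if adding it, along with its consequences, would violate a denial constraint or force a new insertion. If a violation is viewed as the insertion of a special fact $\bot$, the two cases become one. Presence and absence are then both certified by a single derivation, and it remains to see that every derivable fact follows from boundedly many database facts.

The statement of the theorem needs one correction. Corollary~1 of~\cite{SC10} is stated for arbitrary sets of JDs. It is proved for one JD per relation, after a reduction to that case~\cite[Proposition~9]{SC10}, and the reduction is not valid. We therefore do not prove the corollary as literally stated, which would imply $\mathrm{P}=\mathrm{NP}$. We show that consistent query answering for ground queries is:
\begin{itemize}
\item in PTIME, and first-order expressible, for denial constraints, acyclic full TGDs, and at most one JD per relation. The same holds whenever the JDs on each relation are together equivalent to one JD, that is, in every case where such a reduction exists;
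\item coNP-complete for a particular atomic query, two JDs, and one functional dependency.
\end{itemize}

Section~\ref{sec:prelim} fixes the terminology and Section~\ref{sec:basic} introduces closures. Section~\ref{sec:cqa} proves the theorem and then the hardness result, on which the theorem does not depend. Earlier work is discussed in Section~\ref{sec:related} and open questions in Section~\ref{sec:future}.

\section{Preliminaries}\label{sec:prelim}

The setting is that of~\cite{SC10}. A {\em schema} is a finite set of relation names. Each attribute ranges either over uninterpreted constants, with the built-in predicates $=$ and $\neq$, or over the rationals, where the order comparisons are also built in. A {\em fact} is a ground atom $R(t)$ with $R$ in the schema, and an {\em instance} is a finite set of facts.

\subsection{Integrity constraints}

Throughout, $F$ is a finite set of universally quantified constraints
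\[
R_1(\bar x_1)\land\dots\land R_n(\bar x_n)\land\varphi\rightarrow H ,
\]
where $n\geq1$, the formula $\varphi$ is a Boolean combination of built-in atoms, and every variable occurs in some $\bar x_i$. The atoms $R_i(\bar x_i)$ form the {\em body} and $H$ is the {\em head}. The constraint is a {\em full TGD} if $H$ is a relational atom, and a {\em denial constraint} if $H$ is {\bf false}; no other heads are allowed. Functional dependencies (FDs) are denial constraints.

Let $X_1,\dots,X_m$ be sets of attributes whose union is the set of all attributes of $R$. The {\em join dependency} $R\jd[X_1,\dots,X_m]$ is the full TGD that derives $R(t)$ from $R(t_1),\dots,R(t_m)$ whenever $t$ agrees with $t_j$ on $X_j$ for every $j$.

A set of full TGDs is {\em acyclic} if the relation names can be ordered so that, in each TGD, all names in the body strictly precede the name in the head.

\subsection{Repairs and consistent query answers}

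An instance is {\em consistent} if it satisfies $F$. For instances $I,J,J'$ we write $J'\leq_I J$ if the symmetric difference of $I$ and $J'$ is contained in that of $I$ and $J$. Equivalently,
\begin{equation}\label{eq:order}
J'\leq_I J\iff I\cap J\subseteq J'\subseteq I\cup J .
\end{equation}

\begin{definition}[\cite{ABC99}]
A {\em repair} of $I$ is a $\leq_I$-minimal consistent instance. We write $I\models_F Q$ if the closed query $Q$ holds in every repair of $I$.
\end{definition}

Symmetric differences are finite, so for every consistent $J$ there is a repair $J'\leq_I J$. {\em Consistent query answering} is the problem of deciding whether $I\models_F Q$. The input is $I$; the schema, $F$, and $Q$ are fixed.

\section{Basic constructions and facts}\label{sec:basic}

We treat the head {\bf false} as an extra fact $\bot$ that belongs to no instance. A {\em ground rule} is obtained from a constraint of $F$ by substituting constants for the variables so that $\varphi$ becomes true.

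\begin{definition}[Closure]
The {\em closure} $\cl(K)$ of an instance $K$ is the least superset of $K$ that contains the head of every ground rule whose body it contains.
\end{definition}

The closure is monotone in $K$. It uses only constants from $K$ and $F$, so applying rules until nothing changes computes it in polynomial time. Two facts follow directly from the definition, and we use them freely:
\begin{itemize}
\item if $\bot\notin\cl(K)$, then $\cl(K)$ is a consistent instance;
\item if $J$ is a consistent instance and $K\subseteq J$, then $\cl(K)\subseteq J$.
\end{itemize}

\begin{definition}[Bounded constraints]
$F$ is {\em $k$-bounded} if for every instance $K$ and every $q\in\cl(K)$, including $q=\bot$, there is $S\subseteq K$ with $|S|\leq k$ and $q\in\cl(S)$.
\end{definition}

\section{Consistent query answering for full TGDs}\label{sec:cqa}

\subsection{Witnesses}

To falsify a ground query, a repair must contain certain facts and avoid others. We fix an instance $I$ and two finite sets $P$ and $N$ of facts over the schema.

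\begin{definition}[Witness]
A {\em witness} for $(P,N)$ is a set $K\subseteq I$ such that
\begin{enumerate}
\item[(i)] $\bot\notin\cl(K)$,
\item[(ii)] $P\subseteq\cl(K)$,
\item[(iii)] $\cl(K\cup\{p\})\not\subseteq I\cup\cl(K)$ for every $p\in N$.
\end{enumerate}
\end{definition}

In Example~\ref{ex:class}, the set $\{q\}$ is a witness for $(\varnothing,\{p\})$: once $q$ is kept, keeping $p$ too forces an insertion.

\begin{lemma}\label{lem:witness}
Let $F$ be any set of full TGDs and denial constraints. Some repair of $I$ contains $P$ and is disjoint from $N$ if and only if $(P,N)$ has a witness. If $F$ is $k$-bounded, the witness can be chosen with at most $k(|P|+|N|)$ facts.
\end{lemma}

\begin{proof}
For the {\em if} part, let $K$ be a witness. By (i), $\cl(K)$ is consistent, so there is a repair $J\leq_I\cl(K)$. By~\eqref{eq:order},
\[
K\subseteq J\subseteq I\cup\cl(K).
\]
Hence $P\subseteq\cl(K)\subseteq J$. If some $p\in N$ belonged to $J$, we would get $\cl(K\cup\{p\})\subseteq J\subseteq I\cup\cl(K)$, contrary to (iii).

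For the {\em only if} part, let $J$ be such a repair and put $L=I\cap J$. By~\eqref{eq:order} and minimality,
\begin{equation}\label{eq:unique}
\text{$J$ is the only consistent instance between $L$ and $I\cup J$.}
\end{equation}
Since $\cl(L)\subseteq J$, this gives $\cl(L)=J\supseteq P$. For each $p\in N$, the set $\cl(L\cup\{p\})$ contains some $q_p\notin I\cup J$. Indeed, otherwise it would omit $\bot$ and so equal $J$ by~\eqref{eq:unique}, whereas $p\notin J$.

Now consider any $K\subseteq L$ such that
\[
p\in\cl(K)\ \text{ for all }p\in P
\qquad\text{and}\qquad
q_p\in\cl(K\cup\{p\})\ \text{ for all }p\in N .
\]
It is a witness, because $\cl(K)\subseteq J$. We have just seen that $K=L$ qualifies. If $F$ is $k$-bounded, each of these $|P|+|N|$ memberships needs at most $k$ facts of $L$, and we let $K$ consist of those facts.
\end{proof}

\subsection{Acyclic full TGDs and join dependencies}

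The form of the constraints enters only through the next lemma, which does not involve repairs.

\begin{lemma}\label{lem:bounded}
If $F$ consists of denial constraints, an acyclic set of full TGDs, and at most one JD per relation, then $F$ is $k$-bounded for some $k$.
\end{lemma}

\begin{proof}
List the relation names $R_1,\dots,R_s$ in an order given by acyclicity, and regard $\bot$ as the only fact of a last relation $R_{s+1}$, which has no JD. Let $w\geq1$ bound the number of atoms in a body. We fix $K$ and show by induction on $i$ that every $R_i$-fact of $\cl(K)$ follows from at most $w^{2i}$ facts of $K$. Then $k=w^{2s+2}$ works.

Call an $R_i$-fact a {\em seed} if it lies in $K$ or is the head of a non-JD ground rule with body in $\cl(K)$. Such a body uses only earlier relations, so every seed follows from at most $w\cdot w^{2i-2}$ facts of $K$. If $R_i$ has no JD, all $R_i$-facts of $\cl(K)$ are seeds and we are done.

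Otherwise they are generated from the seeds by the JD $R_i\jd[X_1,\dots,X_m]$. An application of this JD creates no new projection on any $X_j$, as its head agrees on $X_j$ with its $j$th premise. So every $R_i$-fact of $\cl(K)$ agrees on each $X_j$ with some seed. It is therefore derived in one step from $m\leq w$ seeds, and follows from at most $w^{2i}$ facts of $K$.
\end{proof}

\begin{theorem}\label{thm:main}
Consistent query answering is in PTIME for every ground query $Q$ and every set $F$ consisting of denial constraints, an acyclic set of full TGDs, and at most one JD per relation. More generally, this holds for every $k$-bounded set $F$ of full TGDs and denial constraints.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:bounded} we may assume that $F$ is $k$-bounded. Let $E$ be the set of facts occurring in $Q$. The truth value of $Q$ in an instance $J$ depends only on $J\cap E$. By Lemma~\ref{lem:witness}, $Q$ fails in some repair if and only if there are $P\subseteq E$ and $K\subseteq I$ such that
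\begin{equation}\label{eq:test}
P\not\models Q,\qquad |K|\leq k|E|,\qquad K\text{ is a witness for }(P,E\setminus P).
\end{equation}
There are $O(|I|^{k|E|})$ pairs $(P,K)$ to try, and each is tested by computing at most $|E|+1$ closures.
\end{proof}

Repairs depend only on which instances are consistent. Hence the theorem also covers several JDs on a relation whenever they are together equivalent to one. The test~\eqref{eq:test} gives a little more.

\begin{corollary}\label{cor:fo}
For $F$ and $Q$ as in Theorem~\ref{thm:main}, there is a universal first-order sentence $Q'$ such that $I\models_F Q\iff I\models Q'$ for all instances $I$.
\end{corollary}

\begin{proof}
Fix $P$ and the relation names of the at most $k|E|$ facts of $K$, and write variables for their arguments. Apart from $\bot$, the closures in (i)--(iii) consist of atoms over these variables and the constants of $F$ and $Q$. Which atoms they contain, and whether they contain $\bot$, is determined by the outcome of all built-in comparisons among these terms. There are finitely many outcomes, each described by a quantifier-free formula. For a fixed outcome, (i) and (ii) have fixed truth values, while $K\subseteq I$ and (iii) are Boolean combinations of tests of whether an atom is in $I$. So an existential sentence expresses that~\eqref{eq:test} has a solution, and $Q'$ is its negation.
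\end{proof}

\subsection{Negative results}\label{sec:negative}

With two JDs on a relation, one can create new projections for the other, and a value can travel along an arbitrarily long path.

\begin{theorem}\label{thm:hard}
Consistent query answering is in coNP for every ground query and every set of full TGDs and denial constraints. It is coNP-complete for some atomic query and some set of two JDs and one FD.
\end{theorem}

\begin{proof}
For membership, guess $P\subseteq E$ with $P\not\models Q$ and a witness for $(P,E\setminus P)$ of any size, and apply Lemma~\ref{lem:witness}.

For hardness, take one relation $R(A,B,V,S,C)$ with the constraints
\[
R\jd[ABVS,\,AC],\qquad R\jd[ABVS,\,BC],\qquad V\rightarrow S .
\]
We write a fact as $R(y,c)$, and call its $ABVS$-part $y$ a {\em node} and $c$ a {\em color}. Two nodes are {\em adjacent} if they agree on $A$ or on $B$. They {\em clash} if they agree on $V$ and differ on $S$. The two JDs say exactly that $R(y,c)\land R(y',c')\rightarrow R(y,c')$ for adjacent $y$ and $y'$. So they create no nodes, and for every instance $K$:
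\begin{enumerate}
\item[(a)] $R(y,c)\in\cl(K)$ if and only if a path of nodes occurring in $K$ leads from $y$ to some $y'$ with $R(y',c)\in K$;
\item[(b)] $\bot\in\cl(K)$ if and only if two nodes occurring in $K$ clash.
\end{enumerate}

Let $\Phi$ be a CNF formula with $m$ clauses over $x_1,\dots,x_n$. We arrange nodes in layers $0,\dots,m+1$. The nodes of layer $j$ have $A=\lceil j/2\rceil$ and $B=\lfloor j/2\rfloor$, so two nodes are adjacent exactly when their layers differ by at most one. Layers $0$ and $m+1$ have one node each, called $u$ and $z$, with $V=S=0$. For $1\leq j\leq m$, layer $j$ has a node for each literal of the $j$th clause, with $(V,S)=(i,1)$ for $x_i$ and $(V,S)=(i,0)$ for $\neg x_i$. Two nodes thus clash exactly when they stand for complementary literals. Put
\[
I=\{R(y,0)\mid y\text{ is in some layer}\}\cup\{R(z,1)\}.
\]
The query is the fact $p=R(u,0)=R(0,0,0,0,0)$. By Lemma~\ref{lem:witness}, it suffices to show that $\Phi$ is satisfiable if and only if $(\varnothing,\{p\})$ has a witness.

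Given a satisfying assignment, choose for $1\leq j\leq m$ a node $y_j$ of layer $j$ whose literal is true, and let
\begin{equation}\label{eq:path}
K=\{R(y_1,0),\dots,R(y_m,0),R(z,1)\}.
\end{equation}
By (b), $\bot\notin\cl(K)$. By (a), $R(u,1)$ lies in $\cl(K\cup\{p\})$ but not in $I\cup\cl(K)$. So $K$ is a witness.

Conversely, let $K$ be a witness, and take $q\in\cl(K\cup\{p\})$ outside $I\cup\cl(K)$. No two nodes of $K$ clash and $u$ clashes with no node, so $q\neq\bot$. Since $q\notin I$, we have $q=R(y,1)$ for some $y$. By (a), $R(z,1)\in K$ and a path of nodes of $K\cup\{p\}$ leads from $y$ to $z$. This path visits $u$, because $q\notin\cl(K)$. On its way from $u$ to $z$ it meets each of the layers $1,\dots,m$ in a node of $K$. These nodes select a literal from every clause, with no two complementary, so $\Phi$ is satisfiable.
\end{proof}

Consequently, Theorem~\ref{thm:main} does not extend to arbitrary sets of JDs unless $\mathrm{P}=\mathrm{NP}$. The same construction refutes Proposition~9 of~\cite{SC10} without any complexity assumption.

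\begin{corollary}\label{cor:twojds}
The two JDs above are not together equivalent to any single JD.
\end{corollary}

\begin{proof}
For $K$ as in~\eqref{eq:path}, deriving $R(u,1)$ from $K\cup\{p\}$ needs all $m+2$ facts, by (a). As $m$ is arbitrary, the pair of JDs is not $k$-bounded for any $k$. A single JD is $k$-bounded for some $k$, by Lemma~\ref{lem:bounded}. Finally, equivalent sets of full TGDs have the same closure operator, since $\cl(K)$ is the least consistent superset of $K$.
\end{proof}

The argument in~\cite{SC10} replaces two JDs by the JD whose components $Z_1,\dots,Z_l$ are the pairwise intersections of theirs. It then checks the inclusion $R\subseteq\pi_{Z_1}(R)\jd\dots\jd\pi_{Z_l}(R)$. That inclusion holds for every relation; a JD asserts the opposite one.

\section{Related work}\label{sec:related}

The plan of choosing a bounded number of facts that force a query to fail, and extending them to a repair, is due to Chomicki and Marcinkowski~\cite{CM05}. Staworko and Chomicki~\cite{SC10} carried it over to full TGDs, and theirs is the only earlier proof of the theorem that we know of. Two observations reproved inside our Lemma~\ref{lem:witness} come from their paper. They pass to a repair below a consistent closure in their Lemma~2. They add one fact to a repair and take the closure in their Lemma~1, on repair checking.

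What we add is to use this second test directly as the certificate of absence, and to notice that it survives when $I\cap J$ is shrunk to the few facts that one derivation needs. This makes blocks unnecessary, and the completeness proof for blocks was the hardest step. We also do without the extended conflict hypergraph, the leveled rules for supports, the exchange lemma for JD rules, and the count of supports and blocks (see Lemma~3 and Propositions~10--12 of~\cite{SC10}).

Bienvenu and Bourgaux~\cite{BB23} describe the repairs under universal constraints as the maximal independent sets of a hypergraph of semantically defined conflicts. They observe that when these conflicts have bounded size, the problems they study become as easy as for denial constraints. Our use of boundedness is similar in spirit, but it requires neither computing conflicts nor translating to denial constraints. Marconi and Rosati~\cite{MR24} obtain first-order rewritings for several classes of dependencies when repairs may only delete facts. Like them, we use the standard device of treating a denial constraint as a rule with head $\bot$.

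The JD step in Lemma~\ref{lem:bounded} is the classical idempotence of the project-join mapping~\cite{ABU79}. Sagiv~\cite{Sa88} showed that typed full TGDs on one relation can be replaced by a nonrecursive program exactly when they are equivalent to a single JD, so the distinction behind Corollary~\ref{cor:twojds} is an old one. Our hardness proof adapts the layered reduction for paths with forbidden pairs~\cite{GMO76}. Propagation along a chain, with an FD keeping the choices compatible, also drives the coNP-hardness proof of~\cite{SC10}, which uses a cyclic TGD that is not a JD.

\section{Conclusions and future work}\label{sec:future}

Under full TGDs and denial constraints, a ground query fails in some repair exactly when a subset of the database passes a simple closure test. For bounded constraints, subsets of bounded size suffice. Table~\ref{tab:summary} lists the consequences.

\begin{table}[htb]
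\centering
\begin{tabular}{|l|l|}
\hline
Denial constraints together with & Ground queries\\
\hline
acyclic full TGDs and at most one JD per relation & PTIME, first-order\\
full TGDs, the whole set being $k$-bounded & PTIME, first-order\\
acyclic full TGDs and arbitrary JDs & in coNP, can be coNP-complete\\
\hline
\end{tabular}
\caption{\label{tab:summary}Data complexity of consistent query answering.}
\end{table}

Theorem~\ref{thm:hard} concerns one pair of JDs, and we have not classified the complexity of every fixed set of JDs and denial constraints. We have also made no attempt to optimize the exponent $k|E|$, which would matter in an implementation.

\begin{thebibliography}{9}

\bibitem{ABU79}
A.~V. Aho, C.~Beeri, and J.~D. Ullman.
The theory of joins in relational databases.
{\em ACM Transactions on Database Systems}, 4(3):297--314, 1979.

\bibitem{ABC99}
M.~Arenas, L.~Bertossi, and J.~Chomicki.
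Consistent query answers in inconsistent databases.
In {\em Proc.\ PODS}, pages 68--79, 1999.

\bibitem{BB23}
M.~Bienvenu and C.~Bourgaux.
Inconsistency handling in prioritized databases with universal constraints: Complexity analysis and links with active integrity constraints.
In {\em Proc.\ KR}, 2023. Long version: arXiv:2306.03523.

\bibitem{CM05}
J.~Chomicki and J.~Marcinkowski.
Minimal-change integrity maintenance using tuple deletions.
{\em Information and Computation}, 197(1--2):90--121, 2005.

\bibitem{GMO76}
H.~N. Gabow, S.~N. Maheshwari, and L.~J. Osterweil.
On two problems in the generation of program test paths.
{\em IEEE Transactions on Software Engineering}, SE-2(3):227--231, 1976.

\bibitem{MR24}
L.~Marconi and R.~Rosati.
Consistent query answering for existential rules with closed predicates.
arXiv:2401.05743, 2024.

\bibitem{Sa88}
Y.~Sagiv.
On bounded database schemes and bounded Horn-clause programs.
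{\em SIAM Journal on Computing}, 17(1):1--22, 1988.

\bibitem{SC10}
S.~Staworko and J.~Chomicki.
Consistent query answers in the presence of universal constraints.
{\em Information Systems}, 35(1):1--22, 2010.
Our numbering and comments refer to the version arXiv:0809.1551.

\end{thebibliography}
\end{document}
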